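# From Local to Global Stability in Annealed Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed replication searches for a maximum clique by maximizing $x'(A+\alpha I)x$ over the simplex while $\alpha$ varies. Bomze, Budinich, Pelillo and Rossi determined a range of $\alpha$ in which a given clique is locally stable. We give a sufficient condition, not requiring concavity, under which the clique is the only Karush–Kuhn–Tucker point, so that it attracts every interior trajectory of the replicator dynamics. We then consider a clique of size $k$ planted in a random graph with $n$ vertices and fixed density $q$. If $(2+\varepsilon)\sqrt{nq/(1-q)}\le k=o(n)$, this uniqueness holds with high probability throughout an explicit interval of negative $\alpha$. In contrast, if $k\le n^{1-\varepsilon}$ and $\alpha\ge-n^{1/2-\varepsilon}$ is chosen in advance, then with high probability some local maximizer avoids the clique. The exponent $1/2$ is therefore optimal for both $k$ and $|\alpha|$.

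## 1 Introduction

The maximum clique problem is hard even to approximate [14], and heuristics for it rarely come with guarantees. One family of heuristics rests on the quadratic program of Motzkin and Straus [20]. Bomze [4] regularized this program so that its local maximizers correspond exactly to the maximal cliques, and Hungerford and Rinaldi [15] extended the correspondence to other regularizers. The price is that every maximal clique, however small, becomes a trap for local search.

Bomze, Budinich, Pelillo and Rossi [5] proposed to remove such traps by making the regularization parameter $\alpha$ negative. Their central result [5, Theorem 6] gives an interval of $\alpha$ in which a clique is locally stable, and below which it is unstable. It does not restrict the other attractors, and its authors point out that spurious ones may appear. Later work describes the stationary points of the program [3] and studies a similar continuation for Lotka–Volterra equations [19]. Global conclusions are available when $\alpha$ is so negative that the objective is concave, which is essentially the setting of Luz's bound [18].

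In this paper we strengthen the conclusion of [5, Theorem 6] from local to global stability on part of its interval. Theorem 2 gives a sufficient condition for arbitrary symmetric matrices. For a planted clique of size $k=o(n)$ and fixed density $q$, Theorem 5 shows that with high probability there is no other equilibrium for any $\alpha$ between the lower endpoint found in [5] and $-(2+\varepsilon)\sqrt{q(1-q)n}$. Theorem 8 shows, for $k\le n^{1-\varepsilon}$, that a prescribed $\alpha\ge-n^{1/2-\varepsilon}$ does not suffice. If also $\alpha\le-\log^2n$, there are even $\exp(\Omega(\alpha^2/\log n))$ unwanted local maximizers.

Planted cliques of size proportional to $\sqrt n$ can be recovered by other methods, with smaller constants [2, 7, 16]. Our contribution concerns the optimization landscape. Gamarnik and Zadik [12] studied barriers in the landscape of dense subgraphs. The result closest to ours is due to Gheissari, Jagannath and Xu [13]. They prove that a discrete gradient descent finds a planted clique of size $C\sqrt n$ when started from the full vertex set, but is trapped when started from the empty set. In our interval no trap exists. We know of no earlier result of this kind for the Motzkin–Straus family.

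Section 2 collects the background. Section 3 proves the deterministic criterion, and Section 4 illustrates it. Sections 5 and 6 contain the positive and negative results for planted cliques. Section 7 draws the algorithmic consequences, and Section 8 lists what remains open.

## 2 Equilibria of the parametrized program

### 2.1 The program and its stability range

Let $V=\{1,\dots,n\}$ with $n\ge3$. We write $S^n$ for the standard simplex, $e$ for an all-ones vector, a prime for transposition, and $\|\cdot\|$ for the Euclidean or spectral norm. For $U\subseteq V$, let $\Delta_U$ be the face of $S^n$ supported on $U$, let $x^U$ be its barycenter, and put $x(U)=\sum_{i\in U}x_i$. Sets used as subscripts denote subvectors and submatrices.

Given a symmetric matrix $A$, put $M=A+\alpha I$ and consider
$$\text{maximize } f_\alpha(x)=x'Mx\quad\text{subject to } x\in S^n .$$
The *gap* of $x\in S^n$ is
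$$g_\alpha(x)=\max_i\,(Mx)_i-x'Mx=\max_{p\in S^n}\,(p-x)'Mx\ \ge0. \tag{1}$$
An *equilibrium* is a point of gap zero, that is, a Karush–Kuhn–Tucker point. Every local maximizer is an equilibrium.

Let $\emptyset\ne S\ne V$, and suppose that the rows of $A_{SS}$ have equal sums. Put
$$\gamma(x^S)=|S|\max_{j\notin S}\,[(Ax^S)_j-(x^S)'Ax^S],$$
and let $\beta_S$ be the infimum of $-w'A_{SS}w$ over unit vectors with $e'w=0$. By [5, Theorem 6], a local maximizer $x^S$ of $f_0$ is locally stable for $\alpha\in\,]\gamma(x^S),\beta_S[$ and unstable for $\alpha<\gamma(x^S)$.

If $A$ is an adjacency matrix and $S$ is a clique with $|S|\ge2$, then $\beta_S=1$. For every clique,
$$\gamma(x^S)=\max_{j\notin S}d_S(j)-|S|+1\ \ge\ 1-|S|, \tag{2}$$
where $d_S(j)$ counts the neighbors of $j$ in $S$.

### 2.2 Replicator equations

The continuous and discrete replicator dynamics are
$$\dot x_i=x_i[(Mx)_i-x'Mx],\qquad x_i^{\rm new}=x_i\,\frac{(Mx)_i}{x'Mx}.$$
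In the discrete case we first add a constant to all entries of $M$ to make them positive. This changes neither gaps nor maximizers.

Every trajectory of either system converges [17]. The limit of an interior trajectory is an equilibrium, since otherwise some coordinate would eventually grow exponentially. Hence *if there is only one equilibrium, it is the unique global maximizer and attracts every interior trajectory.*

### 2.3 The random graph model

Fix $q\in\,]0,1[$ and put $\sigma^2=q(1-q)$. In the model $G(n,q,k)$, a set $K$ of $k$ vertices is a clique, and every other pair is an edge independently with probability $q$. We write "w.h.p." for "with probability tending to one as $n\to\infty$".

Let $A$ be the adjacency matrix and $T=V\setminus K$. Put $X_{ij}=a_{ij}-q$ for distinct $i,j$ not both in $K$, and $X_{ij}=0$ otherwise. With
$$t=q-\alpha,\qquad Q=tI-X_{TT},\qquad Y=X_{TK},$$
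the blocks of $M$ are
$$M_{KK}=ee'-(1-\alpha)I,\qquad M_{TK}=q\,ee'+Y,\qquad M_{TT}=q\,ee'-Q. \tag{3}$$

We use three standard facts about a vector $\xi$ of independent centered Bernoulli variables [6, 21].

* **Hoeffding and Bernstein.** For $s>0$ we have $\mathbb P(a'\xi\ge s)\le\exp(-2s^2/\|a\|^2)$. If all variances equal $\sigma^2$, then also $\mathbb P(a'\xi\ge s)\le\exp\big(-s^2/(2\sigma^2\|a\|^2+s\|a\|_\infty)\big)$.
* **Norm bound.** An $l_1\times l_2$ matrix of such variables has norm at most $C\sqrt{l_1+l_2+s}$ with probability at least $1-\exp(-s)$, where $C$ is absolute. The same holds for symmetric matrices with zero diagonal.
* **Talagrand.** If $\Phi$ is $1$-Lipschitz and has convex sublevel sets, then $\Phi(\xi)$ differs from its median by at least $s$ with probability at most $4\exp(-s^2/4)$. In particular, for $\Phi\ge0$ the median is within $4$ of $(\mathbb E\Phi^2)^{1/2}$.

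## 3 A condition for global stability

In this section $A$ is any symmetric matrix, $S$ is as in Section 2.1, $T=V\setminus S$, and $u=x^S$. Define
$$\beta_S^*=\min\{-\zeta'A\zeta:\ \zeta(S)=\zeta(T)=0,\ \|\zeta\|=1\}\ \le\ \beta_S .$$
Suppose that $\kappa=\beta_S^*-\alpha>0$. Then $f_\alpha$ is strictly concave on each slice $x(S)=\text{const}$, although it need not be concave on $S^n$. In particular, it has a unique maximizer $y$ on $\Delta_T$.

Let $\varphi=u'My-y'My$ be the advantage of $S$ against $y$. Let $\rho$ be the norm of $(Ay)_S$ after its mean has been subtracted from each entry, and let $\eta$ be the corresponding norm of $(Au)_T$. We first locate all points of small gap.

**Proposition 1** *Let $\gamma(x^S)\le\alpha<\beta_S^*$, and let $\omega\ge0$ be such that $\psi=\varphi-\rho^2/\kappa-\omega>0$. Suppose that $x\in S^n$ has $r=x(T)>0$ and $g_\alpha(x)\le\omega r^2$. Put $m=1-r$ and write $x=mu+r(y+\zeta)$. Then*
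$$u'M\zeta\le-\psi,\qquad \|\zeta\|\le\frac\rho\kappa+\sqrt{\frac\omega\kappa},\qquad \frac mr\le\frac1\psi\Big(\frac{\rho^2}{4\kappa}+\omega\Big).$$

**Proof.** We have $\zeta(S)=\zeta(T)=0$, so $-\zeta'M\zeta\ge\kappa\|\zeta\|^2$. Put $p=y+\zeta$. Then $p_S$ has sum zero, and $p_T=x_T/r$ is a probability vector.

The entries of $Mu$ equal $u'Mu$ on $S$. They are at most $u'Mu$ on $T$, because $\alpha\ge\gamma(x^S)$. Hence $u'Mp\le u'Mu$. Optimality of $y$ gives $(My)_T'\zeta_T\le0$, and therefore $y'M\zeta\le\rho\|\zeta\|$.

Testing (1) with $u$, and using $u-x=r(u-p)$, we get
$$\begin{aligned}\omega r^2&\ge rm\,(u'Mu-u'Mp)+r^2(u'Mp-p'Mp)\\ &\ge r^2(\varphi+u'M\zeta-2y'M\zeta-\zeta'M\zeta)\\ &\ge r^2(\varphi+u'M\zeta-\rho^2/\kappa).\end{aligned}$$
This is the first assertion. Testing (1) with $mu+ry$ gives $-r\zeta'Mx\le\omega r^2$, and hence
$$\frac mr\,\psi+\kappa\|\zeta\|^2-\rho\|\zeta\|\le\omega .$$
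Dropping the first term yields the bound on $\|\zeta\|$. Minimizing over $\|\zeta\|$ yields the bound on $m/r$. □

**Theorem 2** *Let $A$ be symmetric, let the rows of $A_{SS}$ have equal sums, and let $\gamma(x^S)\le\alpha<\beta_S^*$. If*
$$\kappa\varphi>\rho(\rho+\eta), \tag{4}$$
*then $x^S$ is the only equilibrium of $f_\alpha$, and it attracts every interior replicator trajectory. Conversely, if $x^S$ is the only equilibrium, then $\varphi>-\rho$. In particular, (4) is necessary and sufficient for uniqueness when $\rho=0$.*

**Proof.** By strict concavity on $\Delta_S$, an equilibrium in this face equals $u$. For an equilibrium outside it, Proposition 1 with $\omega=0$ gives
$$\varphi-\rho^2/\kappa\le-u'M\zeta\le\eta\|\zeta\|\le\eta\rho/\kappa,$$
contrary to (4). Some equilibrium exists, so the first claim follows.

For the converse, $y$ is not an equilibrium. Thus some $i\in S$ satisfies $y'My<(My)_i\le u'My+\rho$. □

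## 4 Analysis of an example

Let the graph be the disjoint union of cliques $S$ and $T$ of sizes $k>l\ge1$. Then
$$\gamma(x^S)=1-k,\qquad\beta_S^*=1,\qquad\rho=0,\qquad\varphi=\frac{1-\alpha}{l}-1 .$$
The result of [5] gives local stability of $x^S$ on $]1-k,1[$. Theorem 2 shows that, within $[1-k,1[$, it is the only equilibrium exactly when $\alpha<1-l$. For $k=2$ and $l=1$ this agrees with the phase portraits in [5, Section 4].

Concavity cannot explain this whole range. Indeed, $f_\alpha$ is strictly convex on the segment from $x^S$ to $x^T$ whenever $\alpha>1-2kl/(k+l)$, and this threshold is smaller than $1-l$.

## 5 Global stability of a planted clique

Fix $\varepsilon>0$ and consider $G(n,q,k)$ with $k=o(n)$. We use the notation of Section 3 with $S=K$. For the two propositions below, assume $k\ge2\sigma\sqrt n$. Positive constants $c,C$ do not depend on $n$, $k$ or $\alpha$. Put
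$$t_0=(2+\varepsilon)\sigma\sqrt n,\qquad\lambda=(2+\varepsilon/2)\sigma\sqrt n,\qquad\kappa_0=t_0-\lambda,\qquad h=Yu_K .$$

The matrix $X$ arises from the centered adjacency matrix of an unplanted random graph by deleting a block whose norm is w.h.p. $O(\sqrt k)$. The centered matrix has norm $(2+o(1))\sigma\sqrt n$ w.h.p. [11], so w.h.p. $\|X\|\le\lambda$. On this event, (3) gives for all $t\in[t_0,n]$
$$\kappa\ge t-\lambda\ge\kappa_0,\qquad (t-\lambda)I\preceq Q\preceq2tI,\qquad\|h\|\le\lambda/\sqrt k. \tag{5}$$

For $z\in\mathbb R^T$, let $P_t(z)$ maximize $2z'p-p'Qp$ over $p\in\Delta_T$. Thus $y=P_t(0)$. The point $P=P_t(z)$ is characterized by
$$(p-P)'(z-QP)\le0\quad\text{for all }p\in\Delta_T. \tag{6}$$
Adding two instances of (6) shows that $P_t$ is $1/\kappa_0$-Lipschitz. Also, (6) gives $P_s(z)=P_t(z-(s-t)P_s(z))$. Consequently
$$\|P_t(z)-P_s(\tilde z)\|\le(\|z-\tilde z\|+|t-s|)/\kappa_0. \tag{7}$$

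In the next two proofs we condition only on $X_{TT}$, assumed to have norm at most $\lambda$. This fixes the maps $P_t$ and leaves the law of $Y$ unchanged. We intersect with the event $\|X\|\le\lambda$ afterwards. The *grid* is a set of $O(n^2)$ points of $[t_0,n]$ with mesh at most $1/n$.

**Proposition 3** *W.h.p., $\varphi\ge c/\sqrt n$ and $\rho\le C\sqrt{k/n}$ for all $t\in[t_0,n]$.*

**Proof.** By (3), $\varphi=h'y+y'Qy$ and $\rho\le\|Y'y\|$. Comparing $y$ with $x^T$ gives
$$(t-\lambda)\|y\|^2\le y'Qy\le2t/|T|.$$
Hence $\|y\|\le C/\sqrt n$. Since $\|y\|^2\ge1/n$, we also have $y'Qy\ge\kappa_0/n$.

Fix $t$. By Hoeffding's inequality, $|h'y|\le\|y\|\log n/\sqrt k=o(n^{-1/2})$, except with probability $2\exp(-2\log^2n)$. The function $Y\mapsto\|Y'y\|$ is convex and $\|y\|$-Lipschitz, with second moment at most $k\|y\|^2/4$. By Talagrand's inequality it is at most $\sqrt k\,\|y\|$, except with probability $\exp(-ck)$.

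Both bounds therefore hold w.h.p. on the whole grid. By (7), moving to the nearest grid point changes $h'y$ and $\|Y'y\|$ by $O(1/n)$. □

These estimates make the two sides of (4) comparable when $t$ is of order $\sqrt n$. To reach the constant $2$ we need a better bound on $u'M\zeta$. The next result says that when a little nonnegative mass is placed on $K$, the optimal response in $T$ cannot appreciably lower the average payoff of $K$.

**Proposition 4** *Fix $R,\delta>0$. W.h.p., for all $t\in[t_0,n]$ and all $v\in\mathbb R^K$ with $v\ge0$ and $\|v\|\le R\sqrt k/n$,*
$$h'(P_t(Yv)-y)\ge-\delta/\sqrt n .$$

**Proof.** Put $\ell=R\sqrt k/n$, and let $\theta\in\,]0,1[$ be a small constant. Fix $t$ and define
$$\Psi(z)=\max_{p\in\Delta_T}\,[\,2z'(p-y)-p'Qp+y'Qy\,].$$
This function is convex and nonnegative, $\Psi(0)=0$, and $\nabla\Psi(z)=2(P_t(z)-y)$. By (7),
$$\Psi(z+w)\le\Psi(z)+\nabla\Psi(z)'w+\|w\|^2/\kappa_0. \tag{8}$$

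*Concentration.* Taking $z=0$ in (8) shows that $\mu(v)=\mathbb E\,\Psi(Yv)$ is at most $n\|v\|^2/(4\kappa_0)$. Taking $w=-\kappa_0\nabla\Psi(z)/2$ shows that $\|\nabla\Psi\|^2\le4\Psi/\kappa_0$. Thus $Y\mapsto\sqrt{\Psi(Yv)}$ is $\|v\|/\sqrt{\kappa_0}$-Lipschitz, and its sublevel sets are convex. For each fixed $v\in\mathbb R^K$, Talagrand's inequality puts it within $\theta^2\|v\|\sqrt{n/\kappa_0}$ of $\sqrt{\mu(v)}$, except with probability $\exp(-c\theta^4n)$. In that case
$$|\Psi(Yv)-\mu(v)|\le2\theta^2n\|v\|^2/\kappa_0. \tag{9}$$

*Monotonicity.* As a function of one coordinate $v_i$, the mean $\mu$ is convex. By Jensen's inequality it is smallest at $v_i=0$, since the columns of $Y$ are independent and centered. So $\mu$ is nondecreasing in each coordinate on the nonnegative orthant.

Let $v\ge0$ with $\|v\|\le\ell$, and put $d=\theta\ell\sqrt k\,u_K$, a vector of norm $\theta\ell$. Split $v-d=v^+-v^-$ into its positive and negative parts. Then $v^+\le v$ and $\|v^-\|\le\theta\ell$. The vectors $Yv^+$ and $Yv^-$ involve disjoint sets of columns, so they are independent. By (8),
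$$\mu(v-d)\le\mu(v^+)+\frac{\theta^2n\ell^2}{4\kappa_0}\le\mu(v)+\frac{\theta^2n\ell^2}{4\kappa_0}.$$
If (9) holds at $v$ and at $v-d$, convexity yields
$$2\theta\ell\sqrt k\;h'(P_t(Yv)-y)=\nabla\Psi(Yv)'Yd\ge\Psi(Yv)-\Psi(Y(v-d))\ge-\frac{11\theta^2n\ell^2}{\kappa_0}.$$
Therefore $h'(P_t(Yv)-y)\ge-6\theta R/\kappa_0$.

*Uniformity.* The admissible vectors $v$ have a $\theta\ell$-net of size at most $(3/\theta)^k=\exp(o(n))$. Hence w.h.p. the last bound holds at all net points and grid points. By (5) and (7), passing to arbitrary $v$ and $t$ costs at most
$$\frac\lambda{\sqrt k}\cdot\frac{\lambda\theta\ell+1/n}{\kappa_0}\le\frac{C\theta R}{\sqrt n}+O(1/n),$$
with $C$ independent of $\theta$. Choosing $\theta$ small completes the proof. □

We can now combine these results.

**Theorem 5** *Fix $q\in\,]0,1[$ and $\varepsilon>0$, and let $k=o(n)$. W.h.p. in $G(n,q,k)$, the following holds simultaneously for all $\alpha$ with*
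$$\gamma(x^K)\le\alpha\le-(2+\varepsilon)\sqrt{q(1-q)n}. \tag{10}$$
*The point $x^K$ is the only equilibrium of $f_\alpha$, it attracts every interior replicator trajectory, and*
$$g_\alpha(x)\ge x(V\setminus K)^2/n^2\quad\text{for all }x\in S^n. \tag{11}$$
*If $k\ge(2+2\varepsilon)\sqrt{nq/(1-q)}$, then w.h.p. the interval (10) is nonempty.*

**Proof.** By (2) and Hoeffding's inequality, w.h.p. $\gamma(x^K)=-(1-q)k+O(\sqrt{k\log n})$. This proves the last claim. By (2), the interval is empty if $k<2\sigma\sqrt n$. So assume $k\ge2\sigma\sqrt n$, and note that (10) implies $t\in[t_0,n]$.

Suppose that $x$ violates (11), and apply Proposition 1 with $\omega=n^{-2}$. By (5) and Proposition 3,
$$\rho^2/\kappa+\omega\le Ckn^{-3/2}=o(n^{-1/2}).$$
Hence $\psi\ge c_1/\sqrt n$ for a constant $c_1>0$. With $p=x_T/r$, we obtain
$$h'(p-y)\le-c_1/\sqrt n,\qquad\|\zeta\|\le C\sqrt k/n,\qquad m/r\le Ck/n .$$
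Thus the nonnegative vector $v=x_K/r=(m/r)u_K+\zeta_K$ has norm at most $R\sqrt k/n$. The constants $R$ and $c_1$ depend only on $q$ and $\varepsilon$.

Let $P=P_t(Yv)$. By (3), $(Mx)_T=qe+r(Yv-Qp)$. Testing (1) with the point whose blocks are $x_K$ and $rP$ gives $(P-p)'(Yv-Qp)\le\omega$. Adding (6) gives $(P-p)'Q(P-p)\le\omega$. Hence
$$|h'(P-p)|\le\frac{\lambda}{\sqrt k}\sqrt{\frac\omega{\kappa_0}}=O(1/n).$$
It follows that $h'(P-y)\le-c_1/\sqrt n+O(1/n)$, which contradicts Proposition 4 with $\delta=c_1/2$.

This proves (11). Every equilibrium therefore lies in $\Delta_K$, and equals $x^K$ by strict concavity on that face. □

The left endpoint of (10) is exact, since $x^K$ is not an equilibrium below it.

For $k=o(n^{2/3})$, the objective is w.h.p. nonconcave throughout (10). Indeed, $t\le k$ there, so the estimates in the proof of Proposition 3 give
$$(u-y)'M(u-y)\ge\max_jh_j-h'y-\varphi\ge\max_jh_j-O(k/n).$$
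The $h_j$ are independent, and the central limit theorem shows that w.h.p. $\max_jh_j\ge k^{-1/2}$.

## 6 Unwanted solutions for milder parameters

We now construct local maximizers that avoid $K$. Fix $\varepsilon\in\,]0,\frac12[$ and let $k\le n^{1-\varepsilon}$. For the two propositions below, let $\alpha=\alpha(n)$ be deterministic with $-n^{1/2-\varepsilon}\le\alpha\le-\log^2n$.

Let $N$ be the least positive integer with $\sigma\sqrt{N\log(n/N)}\ge10t$, and put
$$L=\log(n/N),\qquad\tau=\sigma\sqrt{L/N}.$$
For large $n$,
$$\log^3n\le\alpha^2/\log n\le N\le n^{1-2\varepsilon},\qquad \tau N/20\le t\le\tau N/10. \tag{12}$$
In particular, $L\to\infty$ and $\tau\to0$. On $\Delta_T$ we have $f_\alpha=q+F$, where $F(x)=x'Xx-t\|x\|^2$.

Let $\delta\in\,]0,1[$ be a constant. For $U\subseteq T$ with $|U|=N$, let $W_U$ be the sum of $X_{ij}$ over the unordered pairs in $U$. Call $U$ *dense* if $W_U\ge(1-\delta/2)\tau N^2$.

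For $q=1/2$ and $N$ a power of $n$, the existence of one dense set follows from El Cheairi and Gamarnik [9]. We need many nearly disjoint ones, and we use the same combination of a second moment bound with concentration.

**Proposition 6** *W.h.p. there are at least $\exp(N)$ dense sets, any two of which share at most $\delta N$ vertices.*

**Proof.** Let $R=\lceil6^{1/\delta}\rceil$. A word of length $N$ over $R$ letters agrees in more than $\delta N$ positions with at most $2^NR^{(1-\delta)N}$ words. We can therefore choose greedily $3^N$ words that pairwise agree in at most $\delta N$ positions.

Take $NR$ disjoint cells in $T$, indexed by position and letter, each of size $B=\lfloor|T|/(NR)\rfloor$. Then $\log B=(1+o(1))L$. Each word selects $N$ cells, and a *transversal* of the word takes one vertex from each. It suffices to show that a given word lacks a dense transversal with probability at most $\exp(-cNL)$.

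Put $s=1-\delta/4$, and let $Z$ count the transversals with $W_U\ge s\tau N^2$. Since $N\ll\tau N^2\ll N^2$, the moderate deviation estimate for the binomial law gives
$$\mathbb EZ=B^N\exp(-(s^2+o(1))NL).$$
At most $2^NB^{(2-\nu)N}$ ordered pairs of transversals $U,\tilde U$ share exactly $\nu N$ vertices. For such a pair, $W_U+W_{\tilde U}$ has variance at most $\sigma^2N^2(1+\nu^2)$. By Bernstein's inequality, both are counted with probability at most
$$\exp\Big(-\Big(\frac{2s^2}{1+\nu^2}+o(1)\Big)NL\Big),$$
uniformly in $\nu$. As $2\nu^2/(1+\nu^2)\le\nu$, summation gives $\mathbb EZ^2\le(\mathbb EZ)^2\exp(o(NL))$. Hence $\mathbb P(Z>0)\ge\exp(-o(NL))$.

The maximum of $W_U$ over the transversals is a convex, $N$-Lipschitz function of the edge variables. By Talagrand's inequality, it deviates from its median by $\delta\tau N^2/8$ or more with probability at most $\exp(-cNL)$. The median is therefore at least $(s-\delta/8)\tau N^2$. A second application of the same deviation bound finishes the proof. □

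**Proposition 7** *There is a constant $C_0=C_0(q)$ with the following property for every sufficiently small fixed $\delta$. W.h.p., for each dense set $U$ there is a local maximizer $x$ of $F$ on $\Delta_T$ with*
$$\|x-x^U\|^2\le C_0\delta/N,\qquad F(x)\ge1.8\,\tau .$$

**Proof.** In this proof $C$ depends only on $q$. Put $u=x^U$ and $l=\lceil\delta N\rceil$. We claim that w.h.p. every dense $U$ satisfies:

(a) $\|X_{UU}-2\tau ee'\|\le C\sqrt\delta\,\tau N$;

(b) $\|X_{JU}\|,\ \|X_{JJ}\|\le C\sqrt\delta\,\tau N$ for all $J\subseteq T\setminus U$ with $|J|\le2l$;

(c) $\sum_{j\in T\setminus U}\big((Xu)_j-\frac32\tau\big)_+^2\le C\delta\tau^2N$.

We use a change of measure, in the manner of the planting argument of [1]. Fix $U$, and let $\tilde{\mathbb P}$ be the law under which the pairs inside $U$ are edges with probability $q+2\tau$.

Under $\tilde{\mathbb P}$, each property fails with probability at most $\exp(-2\delta NL)$. For (a), apply the norm bound to $X_{UU}-2\tau(ee'-I)$, recalling that $\tau N=\sigma\sqrt{NL}$. For (b), apply it with $s=6\delta NL$ to each of the at most $\exp(3\delta NL)$ sets of size $2l$.

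For (c), the variables $\xi_j=(Xu)_j$ are independent. Bernstein's inequality gives $\tilde{\mathbb P}(\xi_j>\frac32\tau)\le\exp(-(\frac98+o(1))L)$, and Hoeffding's gives $\mathbb E\exp(N\xi_j^2)\le3$. Since $\frac9{10}\cdot\frac98>1$, Hölder's inequality yields
$$\mathbb E\exp\big(\tfrac N{10}(\xi_j-\tfrac32\tau)_+^2\big)\le1+\exp(-L)=1+N/n .$$
So the sum in (c) exceeds $30\delta L$ with probability at most $\exp(N-3\delta NL)$, as required.

When $U$ is dense, Taylor expansion of the likelihood ratio gives
$$\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=(1+o(1))\frac{2\tau W_U}{\sigma^2}-(1+o(1))\frac{\tau^2N^2}{\sigma^2}\ge(1-\delta+o(1))NL .$$
Under $\mathbb P$, the set $U$ is therefore dense and violates one of (a)–(c) with probability at most $\exp(-(1+\delta+o(1))NL)$. There are at most $\exp(NL+N)$ sets $U$, which proves the claim.

Now let $U$ be dense and satisfy (a)–(c). Write $x\in\Delta_T$ as $u+w+z$, with $w$ supported on $U$ and $z\ge0$ supported on $T\setminus U$. Put $r=e'z=-e'w$ and $d=\|x-u\|$.

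Sort the entries of $z$ in decreasing order and cut them into blocks of $l$ entries. Each entry of a block is at most the mean of the preceding block. The norms of the blocks thus sum to at most $\|z\|+r/\sqrt l$. Properties (a)–(c) and (12) give, in turn,
$$\begin{aligned}2w'Xu+w'Xw&\le-4\tau r+2\tau r^2+C\sqrt\delta\,\tau(\sqrt N\,d+Nd^2),\\ 2z'Xw+z'Xz&\le C\sqrt\delta\,\tau Nd^2+C\tau r^2/\sqrt\delta,\\ 2z'Xu&\le3\tau r+C\tau\sqrt{\delta N}\,d,\\ -t(\|x\|^2-\|u\|^2)&=2tr/N-td^2\le\tau r/5-\tau Nd^2/20 .\end{aligned}$$
Add these inequalities and use $C\sqrt{\delta N}\,d\le Nd^2/100+25C^2\delta$. For small $\delta$ and $r\le\delta^{2/3}$, the result is
$$F(x)-F(u)\le\tau\,(C\delta-r/2-Nd^2/40).$$

Let $x$ maximize $F$ on the part of $\Delta_T$ where $r\le\delta^{2/3}$. Then $F(x)\ge F(u)\ge(2-\delta-0.1)\tau\ge1.8\,\tau$. The last display gives $d^2\le40C\delta/N$ and $r\le2C\delta<\delta^{2/3}$. The added constraint is inactive, so $x$ is a local maximizer on $\Delta_T$. □

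It remains to show that many of these points survive the addition of $K$.

**Theorem 8** *Fix $q\in\,]0,1[$ and $\varepsilon\in\,]0,\frac12[$. Let $1\le k\le n^{1-\varepsilon}$, and let $\alpha=\alpha(n)\ge-n^{1/2-\varepsilon}$ be deterministic. W.h.p. in $G(n,q,k)$, the function $f_\alpha$ has a local maximizer on $S^n$ whose support is disjoint from $K$. If also $\alpha\le-\log^2n$, then w.h.p. it has at least $\exp(\alpha^2/(2\log n))$ of them.*

**Proof.** Say that $i\in K$ *invades* $x\in\Delta_T$ if $(Mx)_i\ge f_\alpha(x)$, or equivalently $(Xx)_i\ge F(x)$. For $p\in\Delta_T$ and $v\in\Delta_K$ we have, as $m\to0$,
$$f_\alpha((1-m)p+mv)=f_\alpha(p)+2m(v'Mp-f_\alpha(p))+O(m^2).$$
Hence a local maximizer on $\Delta_T$ that no vertex invades is a local maximizer on $S^n$.

*Case 1: $\alpha\le-\log^2n$.* Put $s=\lceil4/\varepsilon\rceil$, and choose $\delta$ small in terms of $s$ and $q$. Condition on a matrix $X_{TT}$ for which Propositions 6 and 7 hold. They provide at least $\exp(N)$ local maximizers on $\Delta_T$. These are distinct, because the barycenters of the dense sets are at squared distance at least $2(1-\delta)/N$.

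Take $s$ distinct members $x^1,\dots,x^s$ of this family, with barycenters $u^1,\dots,u^s$. Let $\xi$ be the column of $Y$ belonging to $i\in K$. If $i$ invades all $s$ members, then
$$\xi'\sum_ju^j\ge1.5\,s\tau\qquad\text{or}\qquad\xi'\sum_j(x^j-u^j)\ge0.3\,s\tau .$$
The vector $\sum_ju^j$ has entries at most $s/N$ and squared norm at most $s(1+s\delta)/N$. By Bernstein's inequality, the first event has probability at most $\exp(-(\frac98+o(1))sL/(1+s\delta))$. By Hoeffding's, the second has probability at most $\exp(-0.18\,\sigma^2L/(C_0\delta))$. For small $\delta$, both bounds are at most $\exp(-sL)=(N/n)^s$.

Expose the columns of $Y$ one at a time, discarding the invaded members. Suppose that at least $\exp(N/2)$ members remain, and let $\pi$ be the fraction of them invaded by the next vertex. Sampling $s$ members with replacement shows that, conditionally on the past,
$$\mathbb E\,\pi^s\le2(N/n)^s+s^2\exp(-N/2)\le3(N/n)^s .$$
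By Markov's inequality, $\pi\le Nn^{\varepsilon/2-1}$ except with probability $3n^{-2}$. Moreover, $(1-Nn^{\varepsilon/2-1})^k\ge\exp(-N/2)$ for large $n$. By induction, at least $\exp(N/2)$ members survive all $k$ steps with probability at least $1-3/n$. Now apply (12).

*Case 2: $-\log^2n<\alpha<1$.* Choose a global maximizer $y$ on $\Delta_T$ as a function of $X_{TT}$. Fix $i\in K$. The graph on $T^+=T\cup\{i\}$ is an unplanted random graph. By the norm bound, with probability at least $1-1/n$,
$$\|X_{UU}\|\le C\sqrt{|U|\log n}\quad\text{for all }U\subseteq T^+. \tag{13}$$

Let $U$ be the support of a maximizer on $\Delta_T$ or on $\Delta_{T^+}$. By second-order optimality, $X_{UU}$ has at most one eigenvalue above $t$. Its trace is zero, so the absolute values of its eigenvalues sum to at most $2(|t||U|+\|X_{UU}\|)$. Therefore
$$\min(q,1-q)^2\,|U|(|U|-1)\le\operatorname{tr}X_{UU}^2\le2\|X_{UU}\|\,(|t||U|+\|X_{UU}\|).$$
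Under (13), this forces $|U|\le N_0$ for a deterministic $N_0=O(\log^5n)$.

If $(My)_i>f_\alpha(y)$, then $i$ lies in the support of every global maximizer on $\Delta_{T^+}$. Under (13), at most $N_0$ vertices have that property. By symmetry among the vertices of $T^+$, this strict inequality has probability $O(N_0/n)$.

If $(My)_i=f_\alpha(y)$, then $i$ has a non-neighbor in the support of $y$, because $f_\alpha(y)<1$. Adding that edge makes the inequality strict. Given $X_{TT}$, this operation multiplies the probability of an edge pattern by $q/(1-q)$, and each resulting pattern has at most $|\operatorname{supp}y|$ preimages. Hence $i$ invades $y$ with probability $O(N_0^2/n)$. A union bound over $K$ settles this case.

*Case 3: $\alpha\ge1$.* Every vertex of $\Delta_T$ is a global maximizer. □

**Corollary 9** *Fix $q$ and $\varepsilon$ as in Theorem 8, and let $1\le k\le n^{1/2-\varepsilon}$. For any deterministic sequence $\alpha(n)$, w.h.p. $f_\alpha$ has a local maximizer different from $x^K$.*

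**Proof.** If $\alpha<-n^{1/2-\varepsilon}$, then $\alpha<\gamma(x^K)$ by (2), so no global maximizer equals $x^K$. Otherwise Theorem 8 applies. □

## 7 Consequences for the annealing heuristic

Annealed replication runs the dynamics for finitely many increasing values of $\alpha$, the last of which lies in $]0,1[$. Each stage starts where the previous one stopped. We assume an interior starting point and finite stopping times for all stages but the last, so the state stays interior.

The schedule of [5] was designed for unplanted random graphs and starts at $|\alpha|=O(\log n)$, within the range of Theorem 8. For planted cliques, Theorem 5 suggests the value
$$\alpha_0=-(2+\varepsilon)\sqrt{q(1-q)n},$$
which does not depend on $k$.

**Corollary 10** *Fix $q\in\,]0,1[$ and $\varepsilon>0$, and let $(2+2\varepsilon)\sqrt{nq/(1-q)}\le k=o(n)$. W.h.p. both of the following hold.*

*(a) For any schedule containing $\alpha_0$ and any interior starting point, annealed replication converges to $x^K$, provided that the stage at $\alpha_0$ is run long enough.*

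*(b) From any point of $S^n$, polynomially many Frank–Wolfe steps [10] for $f_{\alpha_0}$ produce a point $x$ with $K=\{i:x_i>1/n\}$.*

**Proof.** (a) All values after $\alpha_0$ lie in $]\gamma(x^K),1[$, where $x^K$ is asymptotically stable [5, Theorems 6 and 7]. Backward induction over these stages gives a neighborhood of $x^K$ from which the remaining process converges to $x^K$. By Theorem 5, the stage at $\alpha_0$ eventually stays in this neighborhood.

(b) Put $\alpha=\alpha_0$ and $g=g_\alpha(x)$. Choose $i$ maximizing $(Mx)_i$, and move to $x+\frac g{4n}(x^{\{i\}}-x)$. The entries of $M$ lie in $[-n,1]$, so the step is feasible and increases $f_\alpha$ by at least $g^2/(4n)$. Within $O(n^{14})$ steps we therefore reach a point with $g\le n^{-6}$. By (11), this point has $r=x(T)\le n^{-2}$.

Put $m=1-r$. For $i\in K$,
$$(Mx)_i\ge m-(1-\alpha)x_i,\qquad f_\alpha(x)\le m^2-(1-\alpha)m^2/k+2r .$$
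Subtracting gives $x_i\ge m^2/k-3n^{-2}>1/n$. □

## 8 Conclusions

The parameter that makes individual cliques unstable in [5] can remove all competing equilibria at once. For general symmetric matrices, this happens under condition (4) when $\gamma(x^S)\le\alpha<\beta_S^*$. For a planted clique of size $o(n)$ at fixed density, it happens w.h.p. on the whole interval (10). The left endpoint of that interval is exact. For a parameter chosen in advance, Theorem 8 and Corollary 9 show that the exponent $1/2$ cannot be lowered, either in the right endpoint or in the clique size.

We have not shown that the constant $2$ is optimal. The non-rigorous analysis of random replicators by Diederich and Opper [8] suggests that it may be lowered to $\sqrt2$. We have also not bounded the convergence time of the replicator dynamics itself, since the polynomial bound of Corollary 10 concerns Frank–Wolfe steps.
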